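# A Short Proof of Perfect Sampling for the Table Counts in the Hierarchical Pitman–Yor Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bacallado, Favaro, Power and Trippa showed that, for observed dishes and fixed parameters, the posterior of the table counts in the hierarchical Pitman–Yor process can be sampled exactly by monotone coupling from the past. Their proof rests on a gamma augmentation, a coupling across a continuum of tilted distributions, and a random fixed-point equation. This paper proves the result through a simpler sampler which needs none of the three. The ordinary collapsed Gibbs sampler is already monotone for each tilted distribution, and one rejection step removes the tilt. The proof also covers the hierarchical Dirichlet process. When the restaurant-level parameter $\beta$ is positive, as the original sampler requires, we verify that sampler from the same two lemmas and compare it with the new one.

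**Keywords:** Bayesian nonparametrics, Chinese Restaurant Franchise, coupling from the past, perfect sampling, rejection sampling.

## 1 Introduction

The hierarchical Pitman–Yor process (Teh, 2006; Teh et al., 2006) is a prior for several discrete distributions which share their atoms. Its predictive probabilities are explicit once an array of latent table counts is known; see Camerlenghi et al. (2019) for the distribution theory. Posterior inference therefore reduces to sampling this array, which is usually done approximately by Gibbs sampling. Bacallado et al. (2022) obtained exact samples by building on coupling from the past (Propp and Wilson, 1996). More recently, Catalano and Del Sole (2025) gave an exact sampler for a different model, the hierarchical Dirichlet process with a particular gamma hyperprior. Here we give a simpler proof of the result of Bacallado et al. (2022), whose argument is the only earlier one known to us.

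### 1.1 The Pitman–Yor process

Write $(x)_{n\uparrow c}=\prod_{j=0}^{n-1}(x+jc)$. Let $PY(\nu,\theta,\beta)$ be the Pitman–Yor process with base measure $\nu$ and parameters $\theta>0$ and $\beta\in[0,1)$. A sample of size $n$ can be generated by seating $n$ customers at tables and serving each table an independent dish from $\nu$. A given partition of the customers into tables of sizes $m_1,\dots,m_s$ has probability (Pitman, 1995)

$$
\frac{(\theta)_{s\uparrow\beta}}{(\theta)_{n\uparrow1}}\prod_{j=1}^s(1-\beta)_{m_j-1\uparrow1}. \tag{1.1}
$$

Let $f(n,s)$ be the sum of $\prod_j(1-\beta)_{m_j-1\uparrow1}$ over all partitions of $n$ customers into $s$ tables. These numbers are tabulated in advance. The proofs use only that $f(n,s)>0$ for $1\le s\le n$.

### 1.2 The hierarchical Pitman–Yor process

Fix $\theta,\theta_0>0$, $\beta,\beta_0\in[0,1)$ and a nonatomic $\nu$. Let $\mu\sim PY(\nu,\theta_0,\beta_0)$ and, given $\mu$, let $\mu_1,\dots,\mu_R$ be independent with law $PY(\mu,\theta,\beta)$. In the Chinese Restaurant Franchise, the sample from $\mu_r$ is the list of dishes eaten in restaurant $r$. The customers of each restaurant are partitioned into tables by (1.1). The tables of all restaurants are then partitioned into dishes by (1.1) with parameters $(\theta_0,\beta_0)$.

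Suppose that $I$ dishes are observed, that $n_{r,i}$ customers eat dish $i$ in restaurant $r$, and that $N=\sum_{r,i}n_{r,i}\ge1$. Call the cell $(r,i)$ *occupied* if $n_{r,i}>0$. Let $k_{r,i}$ be the number of tables serving dish $i$ in restaurant $r$. The array $\mathbf k=(k_{r,i})$ lies in the set $\mathcal K$ of integer arrays with $1\le k_{r,i}\le n_{r,i}$ on occupied cells and zeros elsewhere. Denote its row sums, column sums and total by $k_{r,\cdot}$, $k_{\cdot,i}$ and $|\mathbf k|$. Multiplying the factors (1.1) and summing over the seatings with counts $\mathbf k$ gives the posterior

$$
p(\mathbf k\mid\mathbf n)\propto\frac{w(\mathbf k)}{\Gamma(\theta_0+|\mathbf k|)},\qquad
w(\mathbf k)=\prod_{r,i:\,n_{r,i}>0}f(n_{r,i},k_{r,i})\prod_r(\theta)_{k_{r,\cdot}\uparrow\beta}\prod_i(1-\beta_0)_{k_{\cdot,i}-1\uparrow1}. \tag{1.2}
$$

### 1.3 Contributions

The main result of Bacallado et al. (2022, Section 2.2) is that (1.2) can be sampled exactly, in almost surely finite time, by following the two extreme trajectories of monotone Markov chains. Each transition takes $O(RI)$ univariate draws, and no sum over the exponentially large set $\mathcal K$ is computed. They introduce the tilted distributions

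$$
p_a(\mathbf k)\propto w(\mathbf k)\,a^{-|\mathbf k|},\qquad a>0, \tag{1.3}
$$

and argue in six steps:

1. They augment $p_a$ with $R+I$ gamma variables and identify the marginal and the conditionals.
2. They couple the gamma variables through sums of exponentials.
3. They apply monotone coupling from the past.
4. They couple the resulting samples monotonically in $a$.
5. They select $a$ by a random fixed-point equation, which has at most one solution.
6. They integrate over $a$ to find the law of the selected sample.

The proof in Section 2 keeps (1.3) and step 3. Steps 1 and 2 are replaced by the ratio (2.1), and steps 4–6 by a rejection step. It has no auxiliary variables other than uniforms, and no integrals. It yields a sampler with all the properties above, and it allows $\beta=0$, where the gamma variables of shape $\theta/\beta$ in step 1 are undefined.

The tools are classical. Monotone single-site Gibbs samplers are the basic example of Propp and Wilson (1996). Geometric envelopes for log-concave sequences appear in Devroye (1987), and Gilks and Wild (1992) adapt an envelope using rejected draws. Wilson (2000) follows coupling from the past with a rejection step. The partial order below and the idea of searching over the total number of tables come from Bacallado et al. (2022). Our contribution is the observation that these tools suffice.

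Section 2 contains the whole of the new proof. The simplification comes from changing the sampler, so Section 3 also proves the statements specific to the original sampler, by a condensed form of the original argument. Section 4 compares the two samplers, and Section 5 discusses limitations.

## 2 Posterior sampling of the table counts

Order $\mathcal K$ entrywise. Its largest element is $\mathbf k^{\max}=\mathbf n$, and its smallest element $\mathbf k^{\min}$ has a one in each occupied cell. We assume exact real arithmetic.

### 2.1 A monotone collapsed Gibbs sampler

Given positive weights $q(1),\dots,q(n)$ and $u\in(0,1)$, *inversion* returns the least $s$ with $\sum_{t\le s}q(t)\ge u\sum_tq(t)$. For uniform $u$, the result has law proportional to $q$.

**Lemma 1.** *For fixed $u$, the result of inversion is a nondecreasing function of the ratios $q(t+1)/q(t)$.*

*Proof.* The result exceeds $s$ exactly when $\sum_{t>s}q(t)\big/\sum_{t\le s}q(t)>(1-u)/u$. Divide both sums by $q(s)$. The numerator becomes a sum of products of the ratios, and the denominator a sum of products of their reciprocals. ∎

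The next lemma is due to Propp and Wilson (1996).

**Lemma 2.** *Let $F_1,F_2,\dots$ be i.i.d. random maps of $\mathcal K$ which preserve the order, have stationary distribution $\pi$, and send $\mathbf k^{\max}$ to $\mathbf k^{\min}$ with probability $\varepsilon>0$. Put*

$$
\Phi_j=F_1\circ\cdots\circ F_j,\qquad T=\min\{j\ge1:\Phi_j(\mathbf k^{\max})=\Phi_j(\mathbf k^{\min})\}.
$$

*Then $\mathbb ET\le1/\varepsilon$. The maps $\Phi_j$ with $j\ge T$ are constant with a common value $X$, and $X\sim\pi$.*

*Proof.* An order-preserving map which agrees at the two extremes is constant. So $T$ is at most the first $j$ with $F_j(\mathbf k^{\max})=\mathbf k^{\min}$, which has mean $1/\varepsilon$. Also $\Phi_T$ is constant, and composing further maps on the right does not change it. If $Y\sim\pi$ is independent of the maps, then $\Phi_j(Y)\sim\pi$ for every $j$, and $\Phi_j(Y)=X$ for $j\ge T$. Let $j\to\infty$. ∎

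A *sweep* for $p_a$ visits the occupied cells in a fixed order. It redraws each entry from its conditional law under $p_a$ given the other entries, by inversion with an independent uniform. Using the same uniforms for every starting array makes the sweep a random map $F$ of $\mathcal K$.

This map satisfies the hypotheses of Lemma 2 with $\pi=p_a$. Each update leaves $p_a$ invariant, and with positive probability every update returns 1. It remains to check the order. Let $x$ and $y$ be the sums of the other entries in row $r$ and in column $i$. By (1.2) and (1.3), the conditional weights of $k_{r,i}$ satisfy

$$
\frac{q(s+1)}{q(s)}=\frac{f(n_{r,i},s+1)}{f(n_{r,i},s)}\cdot\frac{\bigl(\theta+\beta(x+s)\bigr)(y+s-\beta_0)}{a},\qquad 1\le s<n_{r,i}. \tag{2.1}
$$

This is nondecreasing in $x$ and $y$, so each update preserves the order by Lemma 1.

We can therefore sample $p_a$ exactly. Compute $\Phi_j(\mathbf k^{\max})$ and $\Phi_j(\mathbf k^{\min})$ for $j=1,2,4,\dots$, reusing the maps already drawn, until they agree. This takes fewer than $8T$ sweeps.

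### 2.2 Perfect sampler

For $h,k\in\{1,\dots,N\}$ define

$$
A_h(k)=(\theta_0+h)^{k-h}\,\frac{\Gamma(\theta_0+h)}{\Gamma(\theta_0+k)}.
$$

The ratio $A_h(k+1)/A_h(k)=(\theta_0+h)/(\theta_0+k)$ is at least one for $k<h$ and at most one for $k\ge h$. Hence $0<A_h(k)\le A_h(h)=1$. Comparing (1.2) with (1.3),

$$
p_{\theta_0+h}(\mathbf k)\,A_h(|\mathbf k|)=\alpha_h\,p(\mathbf k\mid\mathbf n) \tag{2.2}
$$

for a constant $\alpha_h>0$. Every $h$ thus gives a rejection sampler for the posterior, with acceptance probability $\alpha_h$. Algorithm A chooses $h$ by bisection, so that no tuning is needed.

> **Algorithm A.** Repeat the following round until an array is returned.
>
> Set $J\leftarrow\{1,\dots,N\}$. While $J$ is not empty:
>
> 1. Let $h$ be the lower median of $J$.
> 2. Propose $\mathbf k\sim p_{\theta_0+h}$ as in Section 2.1, with fresh random numbers.
> 3. With probability $A_h(|\mathbf k|)$, **return** $\mathbf k$.
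> 4. If $|\mathbf k|>h$, remove from $J$ all elements $\le h$. Otherwise remove all elements $\ge h$.

**Theorem 1.** *For all $\theta,\theta_0>0$, all $\beta,\beta_0\in[0,1)$ and all data $\mathbf n$, Algorithm A stops almost surely and its output has law $p(\mathbf k\mid\mathbf n)$. The expected number of sweeps is finite, and each sweep consists of at most $RI$ univariate draws. The same holds for any other rule which selects $h\in\{1,\dots,N\}$ from the earlier proposals.*

*Proof.* Let $h_t$ be the value of $h$ at the $t$-th proposal, and let $\tau$ be the index of the accepted proposal. The event $\{\tau\ge t\}$ and the value $h_t$ are determined before proposal $t$ is drawn. So (2.2) gives

$$
\Pr(\tau=t,\ \text{output}=\mathbf k)=\mathbb E\bigl[\mathbb 1(\tau\ge t)\,\alpha_{h_t}\bigr]\,p(\mathbf k\mid\mathbf n)=\Pr(\tau=t)\,p(\mathbf k\mid\mathbf n).
$$

Given the past, each proposal is accepted with probability at least $\min_h\alpha_h>0$, so $\mathbb E\tau<\infty$. Summing over $t$ gives the law of the output. The expected number of sweeps is at most $8\,\mathbb E\tau\,\max_h\mathbb ET_h$, where $T_h$ is the coalescence time for $p_{\theta_0+h}$. This is finite by Lemma 2. ∎

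## 3 The sampler with gamma augmentation

Assume $\beta>0$ in this section and the next. We restate Algorithm 1 of Bacallado et al. (2022), which we call the *augmented sampler*, and verify it.

A *gamma walk* with shape $c>0$ is a sequence $G(0),G(1),\dots$ which starts from a Gamma$(c,1)$ variable and has independent Exponential$(1)$ increments. With $\gamma_c(x)=x^{c-1}e^{-x}/\Gamma(c)$, the density of $G(s)$ is

$$
\gamma_{c+s}(x)=\gamma_c(x)\,\frac{x^s}{(c)_{s\uparrow1}}. \tag{3.1}
$$

The random map $\tilde F$ uses gamma walks $G_1,\dots,G_R$ with shape $\theta/\beta$, gamma walks $G_{0,1},\dots,G_{0,I}$ with shape $1-\beta_0$, and one uniform per cell, all independent. Given $\mathbf k$, it forms the vector $\mathbf g$ with entries $g_r=G_r(k_{r,\cdot})$ and $g_{0,i}=G_{0,i}(k_{\cdot,i}-1)$. It then redraws each occupied entry by inversion from the weights

$$
q(s)=f(n_{r,i},s)\,(\beta g_rg_{0,i}/a)^s. \tag{3.2}
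$$

Define $\tilde\Phi_j$ and $\tilde T$ as in Lemma 2 from i.i.d. copies of $\tilde F$, using the same random numbers for all $a$. Write $\mathbf k^{(a)}=\lim_j\tilde\Phi_j(\mathbf k^{\max})$. An *attempt* draws these maps and an independent gamma walk $S$ with shape $\theta_0$, and looks for $H\in\{1,\dots,N\}$ with

$$
|\mathbf k^{(S(H))}|=H. \tag{3.3}
$$

Independent attempts are made until one has a solution, and then $\mathbf k^{(S(H))}$ is returned.

Part (a) below is Theorem A.1 of Bacallado et al. (2022), as quoted in their Section 2.2; we have not seen the supplement which contains its proof.

**Proposition 1** (Bacallado et al., 2022). *Let $\beta>0$.*

*(a) For each $a>0$, the arrays $\tilde\Phi_j(\mathbf k^{\max})$ and $\tilde\Phi_j(\mathbf k^{\min})$ converge almost surely to a common limit, which has law $p_a$.*

*(b) Almost surely (3.3) has at most one solution. The augmented sampler stops almost surely, and its output has law $p(\mathbf k\mid\mathbf n)$.*

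*Proof.* Gamma walks increase, so by Lemma 1 the array $\tilde F(\mathbf k)$ is nondecreasing in $\mathbf k$ and nonincreasing in $a$. It equals $\mathbf k^{\min}$ with positive probability. Let $\mathbf k\sim p_a$. By (3.1), the density of $\mathbf g$ given $\mathbf k$ is, up to a factor free of $\mathbf k$,

$$
\prod_r\frac{(\beta g_r)^{k_{r,\cdot}}}{(\theta)_{k_{r,\cdot}\uparrow\beta}}\ \prod_i\frac{g_{0,i}^{\,k_{\cdot,i}}}{(1-\beta_0)_{k_{\cdot,i}-1\uparrow1}}.
$$

The denominators cancel the row and column factors of $w$. Given $\mathbf g$, the entries of $\mathbf k$ are therefore independent with weights (3.2). So $\tilde F$ leaves $p_a$ invariant, and Lemma 2 proves (a).

Conditioning on $S$ shows that the $N$ arrays $\mathbf k^{(S(H))}$ exist almost surely. They are nonincreasing in $H$, so (3.3) has at most one solution. By (1.2) and (1.3),

$$
p_a(\mathbf k)\,\gamma_{\theta_0+|\mathbf k|}(a)=m(a)\,p(\mathbf k\mid\mathbf n) \tag{3.4}
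$$

for some $m(a)>0$. An attempt returns $\mathbf k$ exactly when $\mathbf k^{(S(|\mathbf k|))}=\mathbf k$. The probability of this event is the integral of (3.4) over $a$, namely $\tilde\sigma\,p(\mathbf k\mid\mathbf n)$ with $\tilde\sigma=\int_0^\infty m(a)\,\mathrm da>0$. This proves (b). ∎

## 4 Comparison of the two samplers

Bacallado et al. (2022) measure running time by the number of attempts and the number of coupled transitions. This section bounds what the simplification can cost in attempts, and in transitions at a fixed value of $a$. Neither bound is needed for Theorem 1.

### 4.1 Number of attempts

A round of Algorithm A calls coupling from the past at most $1+\log_2N$ times, as does an attempt which solves (3.3) by bisection. Let $\sigma$ be the probability that a round returns an array. The expected numbers of rounds and of attempts are $1/\sigma$ and $1/\tilde\sigma$.

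**Proposition 2.** *If $\beta>0$, then $1/\sigma\le1+e/\tilde\sigma$.*

*Proof.* Fix $b>0$. Say that a proposal $\mathbf k$ made at $h$ *excludes* $b$ if either

$$
|\mathbf k|>h\ \text{ and }\ b\le\theta_0+h,\qquad\text{or}\qquad|\mathbf k|<h\ \text{ and }\ b\ge\theta_0+h-1.
$$

A rejected proposal has $|\mathbf k|\ne h$, because $A_h(h)=1$. Since $1\le|\mathbf k|\le N$, the element 1 can leave $J$ only in a removal from below, and $N$ only in a removal from above. In a failed round, the last removal from below and the last removal from above therefore occur at consecutive values of $h$. One of these two proposals excludes $b$.

Put $a=\theta_0+h$. Since $A_h(k)=\gamma_{\theta_0+k}(a)/\gamma_{\theta_0+h}(a)$, equations (2.2) and (3.4) give $m(a)=\alpha_h\gamma_{\theta_0+h}(a)$. Applying (3.4) at both $a$ and $b$,

$$
m(b)\,p_a(\mathbf k)=\alpha_h\,\gamma_{\theta_0+h}(b)\,(b/a)^{|\mathbf k|-h}\,p_b(\mathbf k). \tag{4.1}
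$$

If $\mathbf k$ excludes $b$, then $(b/a)^{|\mathbf k|-h}$ is at most 1 in the first case and at most $(h/(h-1))^{h-1}\le e$ in the second.

Let $v_h$ be the probability that the round makes a proposal at $h$, so that $\sigma=\sum_hv_h\alpha_h$. Sum (4.1) over the arrays which exclude $b$, and take a union bound over $h$:

$$
(1-\sigma)\,m(b)\le e\sum_hv_h\alpha_h\,\gamma_{\theta_0+h}(b).
$$

Integrating over $b$ gives $(1-\sigma)\tilde\sigma\le e\sigma$. ∎

### 4.2 Number of coupled transitions

Fix $a>0$. Let $D_j=|\Phi_j(\mathbf k^{\max})|-|\Phi_j(\mathbf k^{\min})|$ be the gap between the extreme trajectories after $j$ sweeps, and define $\tilde D_j$ in the same way from $\tilde\Phi_j$. The following proof uses the censoring idea of Peres and Winkler (2013), in the operator form of Fill and Kahn (2013). It also uses Harris's inequality: bounded, coordinatewise nondecreasing functions of finitely many independent real random variables have nonnegative covariance (Esary et al., 1967).

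**Proposition 3.** *If $\beta>0$ and both chains use the same $a>0$, then $\mathbb ED_j\le\mathbb E\tilde D_j$ for all $j\ge1$, and $\mathbb ET\le(2\log_2N+6)\,\mathbb E\tilde T$.*

*Proof.* Give $(\mathbf k,\mathbf g)$ the joint law from the proof of Proposition 1, and write $\langle u,v\rangle=\mathbb E[uv]$ for bounded functions of this pair. Number the occupied cells $1,\dots,M$ in sweep order, and let $\mathbf k_{-c}$ omit cell $c$. Define the self-adjoint operators

$$
Q_0u=\mathbb E[u\mid\mathbf k],\qquad Q_cu=\mathbb E[u\mid\mathbf k_{-c},\mathbf g],\qquad P_cu=\mathbb E[u\mid\mathbf k_{-c}].
$$

Each is realized by an order-preserving update. The operator $Q_0$ redraws $\mathbf g$ from the gamma walks, $Q_c$ redraws $k_c$ from (3.2), and $P_c$ redraws $k_c$ from (2.1) and then redraws $\mathbf g$. So all of them preserve nondecreasing functions.

The last description also expresses $(k_c,\mathbf g)$, given $\mathbf k_{-c}$, as a nondecreasing function of independent uniform, gamma and exponential variables. For nondecreasing $u$ and $v$, Harris's inequality gives

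$$
\langle Q_cu,v\rangle-\langle P_cu,v\rangle=\mathbb E\,\mathrm{Cov}(Q_cu,v\mid\mathbf k_{-c})\ge0.
$$

In a product of these operators, the factors to the left of a given $P_c$ can be moved onto $v$ by self-adjointness. Replacing the $P_c$ by $Q_c$ one at a time therefore yields

$$
\langle(Q_0P_1\cdots P_M)^ju,v\rangle\le\langle(Q_0Q_1\cdots Q_M)^ju,v\rangle.
$$

On functions of $\mathbf k$ alone, the two products in parentheses are the transition operators of $F$ and $\tilde F$. Take $u=|\mathbf k|$, first with $v=\mathbb 1(\mathbf k=\mathbf k^{\max})$ and then with $v=-\mathbb 1(\mathbf k=\mathbf k^{\min})$. This proves $\mathbb ED_j\le\mathbb E\tilde D_j$.

We pass from gaps to times as in Propp and Wilson (1996). The gaps are integers in $[0,N]$, so

$$
\Pr(T>j)\le\mathbb ED_j\le\mathbb E\tilde D_j\le N\Pr(\tilde T>j).
$$

For $t=\lfloor2\,\mathbb E\tilde T\rfloor$, Markov's inequality gives $\Pr(\tilde T>t)\le1/2$. A composition is constant whenever one of its blocks of $t$ maps is constant, so $\Pr(\tilde T>\ell t)\le2^{-\ell}$. Hence $\mathbb ET\le t\sum_{\ell\ge0}\min(1,N2^{-\ell})\le t(\log_2N+3)$. ∎

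## 5 Conclusions

Perfect sampling of the table counts follows from the log-convexity of rising factorials, used twice. In the numerator of the posterior it makes the collapsed Gibbs sampler for $p_a$ monotone. In the denominator it provides the envelope for the rejection step.

Propositions 2 and 3 do not combine into a comparison of total running times, because the two samplers visit different values of $a$. The augmented chain can also update all cells in parallel, whereas a sweep is sequential. We have not run simulations, and we prove no polynomial bound on the running time. In particular, we do not claim to remove the slowdown which Bacallado et al. (2022) observed for large $\beta$.
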